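# Cost-aware Viral Marketing in Sub-linear Space: A Tight Pass–Space Trade-off for the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cost-aware Targeted Viral Marketing (CTVM) asks for seed users, of total cost within a budget, who maximize the expected benefit of the users they influence. Its sampling algorithms are fast, but they keep the whole network in memory. We determine how much memory is needed when the edges can only be read sequentially. Suppose that no single node costs more than the budget, and let $\Delta=\min\{n,c_{\max}/c_{\min}\}$ be the spread of the costs of the $n$ nodes. Under the Linear Threshold model we give, for every $p$, a $p$-pass algorithm that uses $n\Delta^{1/p}\,\mathrm{poly}(\log n,1/\epsilon)$ space and returns a $(1-1/e-\epsilon)$-approximate seed set with high probability. It allows arbitrary benefits and directed cycles, and runs in polynomial time for fixed $\epsilon$. Conversely, every $p$-pass constant-factor approximation needs $\Omega(n\Delta^{1/p}/p^5)$ bits, once $\Delta$ and $n$ exceed constant multiples of $p$ and $p^3$. Thus, in nearly linear space, one pass suffices for uniform costs, while general costs take $\Theta(\log n/\log\log n)$ passes. For the Independent Cascade model with incoming weights summing to at most one, we prove the case $p=1$.

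**Index Terms**—Viral Marketing, Influence Maximization, Streaming Algorithms, Lower Bounds.

## 1 Introduction

A social network has many more links than users. A marketer can afford a few counters per user long after the links have ceased to fit in memory. Yet it is the links that determine whom a campaign will reach.

The Influence Maximization (IM) problem [1] asks for $k$ seeds of maximum expected influence. Nguyen, Thai and Dinh [2] generalized it to CTVM, in which every user has a cost and a benefit. They observed that, under the Linear Threshold (LT) model, the sampling time of their algorithm BCT does not depend on the number of edges $m$. This rests on a sampling table for the incoming edges of every node, so the memory is still $\Omega(m)$. They also argued that unequal costs and benefits make the problem much harder than IM.

Two questions follow. Can the memory also be made independent of $m$? Is the added difficulty of CTVM inherent? In this paper we answer both for algorithms that read the edge list in passes. Benefits add no difficulty to our bounds. Costs do, and $p$ passes reduce their effect to the $p$-th root of their spread.

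Assume that each node is affordable on its own, and let $\tilde O$ hide factors polynomial in $\log n$ and $1/\epsilon$. Our contributions are as follows.

- We give SCT, a $p$-pass $(1-1/e-\epsilon)$-approximation algorithm for CTVM under LT that uses $\tilde O(n\Delta^{1/p})$ space (Theorem 1). Its main tool is a random sketch of the network that turns coarse estimates of all the nodes' influence into finer ones, however long the cascades are.
- For $p=1$ we show that $\tilde O(\Delta)$ independent sample graphs suffice, whatever the budget. This also holds for the Independent Cascade (IC) model with incoming weights summing to at most one (Theorem 2).
- We prove a lower bound for every constant approximation ratio. Apart from very small $\Delta$, it matches up to factors polynomial in $p$ and $\log n$ (Theorem 3).

**Related works.** Reverse influence sampling is due to Borgs et al. [3] and was refined in [2], [4]. Seddighin [5] and Zhang [6] recently removed the factor $k$ from its running time. These methods assume random access to the network. The number of simulations needed for IM is bounded in [7], [8], with the number of diffusion steps as a parameter. Eckles et al. [9] bound the number of queries to the network, and Wang et al. [10] compress simulation sketches. Streaming algorithms for maximum coverage [11] read the set system itself, whereas here each set depends on many edges. We know of no earlier pass–space trade-off for IM or CTVM. Table 1 gives a comparison.

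The closest work concerns sampling an $L$-step random walk from a directed edge stream. Up to logarithmic factors, this takes space $nL$ in one pass [12] and $n\sqrt L$ in two [13]. Chen et al. [13] also prove a lower bound of $nL^{1/p}$ for constant $p$, which their algorithm matches for $p=2$. Our lower bound adapts the layered instances of [13], [14] and the pointer-chasing argument of [15], [16]. The main new result is the algorithm, which matches for every $p$.

Several ingredients have precedents. Sampling edges by flow is used to sparsify Markov chains [17], and refining sampling probabilities in stages is used in spectral sparsification [18]. Lemma 7 is in the spirit of the revealment inequality of Schramm and Steif [19]. Our trimming step is a form of sample-and-prune [20], and we claim no priority for using a few random seeds to shorten reverse searches. The last stage combines Poisson rounding [21], stochastic optimization of a concave relaxation [22], and enumeration of valuable items [23].

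**TABLE 1:** Space includes the stored network. The last two rows are for LT.

| Method | Costs | Access to edges | Space | Ratio |
|---|---|---|---|---|
| [3]–[6] | uniform | random | $\Omega(m)$ | $1-1/e-\epsilon$ |
| BCT [2] | general | random | $\Omega(m)$ | $1-1/\sqrt e-\epsilon$ |
| SCT | general | $p$ passes | $\tilde O(n\Delta^{1/p})$ | $1-1/e-\epsilon$ |
| Lower bound | two values | $p$ passes | $\Omega(n\Delta^{1/p}/p^5)$ | any constant |

**Organization.** Section 2 defines the problem. Section 3 presents SCT and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 concludes. Deferred proofs are in the appendices.

## 2 Models and Problem Definitions

### 2.1 Model and Problem Definition

A network is $G=(V,E,c,b,w)$ with $|V|=n$. Node $u$ has a positive integer cost $c(u)$ and a benefit $b(u)\ge0$. Let $\Gamma=\sum_u b(u)>0$. The weights are nonnegative and satisfy $\sum_u w(u,v)\le1$ for every $v$.

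We use the live-edge form of the LT model [1]. In a *sample graph*, each node $v$ independently picks one in-neighbor $u$ with probability $w(u,v)$, and picks nothing with the remaining probability. The *reverse walk* from $t$ follows these picks until there is no pick or a node repeats. Its set of nodes is the *hyperedge* $R(t)$. The benefit of a seed set is

$$\mathbb B(S)=\sum_t b(t)\Pr[R(t)\cap S\ne\emptyset].$$

This function is monotone and submodular.

**Definition 1** (Streaming CTVM). *The costs, the benefits and an integer budget $B\ge c_{\max}$ are given in advance. The weighted edges are read $p$ times, in an arbitrary order. After the last pass, output $S$ with $c(S)\le B$ so as to maximize $\mathbb B(S)$.*

Let $\mathsf{OPT}$ be the optimum. Input numbers have $O(\log n)$ bits, and the weights into a node have a common denominator of that size. Since every node is affordable,

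$$\Gamma/n\le\mathsf{OPT}\le\Gamma,\qquad \mathbb B(Z)\le\big(1+2c(Z)/B\big)\mathsf{OPT}\quad\text{for all }Z\subseteq V. \tag{1}$$

For the last inequality, split $Z$ into feasible parts of which at most one costs $B/2$ or less.

**Remark.** The assumption $B\ge c_{\max}$ cannot be dropped. Given a directed graph with nodes $s,t$, add a node $s'$ and a path of $n$ edges from $s'$ to $t$. Give every edge weight $1/(n+1)$ and put all benefit on $t$. Let $s$ and $s'$ cost $B$, and let all other nodes cost more. A constant-factor approximation then decides whether $s$ reaches $t$. This takes $n^{2-o(1)}$ space in $o(\sqrt{\log n})$ passes [24].

### 2.2 Loads and Envelopes

For $A\subseteq V$, let $R_A(t)$ be the part of the reverse walk before its first node in $A$. Define

$$h_A(t,s)=\Pr[s\in R_A(t)],\qquad \ell_A(s)=\sum_t b(t)h_A(t,s).$$

We call $\ell_A(s)$ the *load* of $s$. Both quantities are nonincreasing in $A$, and $\ell_A(s)\le\mathbb B(\{s\})\le\mathsf{OPT}$.

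**Lemma 1.** *For every $A\subseteq V$:*

*(a) $h_A(t,u)\,h_A(u,s)\le h_A(t,s)$ for all $t,u,s$.*

*(b) $\sum_v w(u,v)\ell_A(v)\le2\ell_A(u)$ for all $u\notin A$.*

**Definition 2** (Envelope). *A function $\nu:V\to[\Gamma/n^7,2\Gamma]$ is an envelope for $A$ if, for all $u$ and $s$,*

$$\ell_A(s)\le\nu(s)\qquad\text{and}\qquad\nu(u)h_A(u,s)\le\nu(s).$$

An envelope for $A$ is also one for every superset of $A$. By Lemma 1(a), the second inequality holds whenever $\nu$ is a positive constant plus a nonnegative combination of loads $\ell_{A'}$ with $A'\subseteq A$.

## 3 SCT Approximation Algorithm

Even with few hyperedges through each cheap node, there may be about $\Delta$ through each expensive one. Storing an independent pick for every visit would therefore take space $n\Delta$. SCT instead reuses picks that lead to heavily loaded nodes, and samples finely only where the load drops. Each pass reveals the loads more precisely, which tells the next pass where to sample.

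We may assume that $n$ is large, $\epsilon\le1/30$ and $p\le\log_2n$. Table 2 lists the parameters, where $C$ is a sufficiently large constant.

**TABLE 2:** Parameters.

| Symbol | Value | Role |
|---|---|---|
| $D$ | $\lceil12\Delta^{1/p}\rceil$ | gain in resolution per pass |
| $\eta,\ \delta$ | $1/(24p),\ \epsilon^2/(2n^2)$ | error and failure probability of a probe |
| $d$ | $\lceil CD\eta^{-2}\ln^3(n/\epsilon)\rceil$ | fineness of a sketch |
| $N_0$ | $\lceil(n/\epsilon)^C\rceil$ | walks per probe |
| $r,\ Q$ | $\lceil4\log_2n\rceil+1,\ 2r\lceil\log_2n\rceil$ | trimming rounds per call and per run |
| $I$ | $\lceil(2160Q/\epsilon^2)^2\ln n\rceil$ | ascent steps |
| $q$ | $\lceil\epsilon^{-4}\rceil$ | number of enumerated seeds |

### 3.1 Sketching the Network

**Algorithm 1** Sketch$(\beta,A)$

**Input**: One pass over the edges, $\beta:V\to\mathbb R_{>0}$, and $A\subseteq V$.

1. Discard the edges into nodes of $A$.
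2. Group the edges $(u,v)$ into each $v\notin A$. Those with $u\in A$ form one group, with block size $1/(3d)$. The others are grouped by $j=\lfloor\log_2\beta(u)\rfloor$, with block size $\min\{1,2^j/\beta(v)\}/(3d)$.
3. As edges arrive, cut the weight of each group into consecutive *blocks* of that size. An edge may be split between blocks, and the last block may be lighter.
4. By reservoir sampling, keep one edge of each block, chosen independently in proportion to its share. Give it the weight of the whole block.

A sketch is again an LT network. A *probe* at a set $A'\supseteq A$ takes an unused sketch and draws $N_0$ sources from the distribution $b/\Gamma$. From each source it runs a reverse walk in the sketch, stopped at $A'$. It returns $\hat\ell(u)$, which is $\Gamma$ times the fraction of these walks that contain $u$. The walks are not stored.

### 3.2 Trimming Overloaded Nodes

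A *run* of the algorithm works with two guesses. The first, $U$, is for $\mathsf{OPT}$. The second, $B_0$, is for the budget left after buying the most valuable seeds. It sets

$$c'(u)=\max\{c(u),\epsilon B_0/n\},\qquad \Lambda=\frac{60QU}{\epsilon B_0},\qquad \phi(u)=\Lambda c'(u).$$

Note that $\phi\ge U/n$. The run builds a cheap seed set $A$ that brings every load down to $O(\phi)$.

**Algorithm 2** Trim$(\theta)$

**Input**: Thresholds $\theta\ge\phi$. The set $A$ is modified in place.

1. Set $H\leftarrow V\setminus A$, and repeat steps 2 and 3 $r$ times.
2. Probe at $A$. Remove from $H$ every $u$ with $\hat\ell(u)\le2\theta(u)$.
3. If $H\ne\emptyset$, move each node of $H$ to $A$ independently with probability $\rho=\min\{1,6U/\phi(H)\}$.

### 3.3 Selecting the Remaining Seeds

Given $A$ and a set $T$, let $B'=B-c(T)$ and $V'=\{u:c(u)\le\epsilon^3B'\}$. For $x\in\mathbb R_{\ge0}^{V'}$, let $Z(x)$ contain each $u$ independently with probability $1-e^{-x_u}$. Then

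$$F(x):=\mathbb E\,\mathbb B(A\cup T\cup Z(x))=\sum_t b(t)\,\mathbb E\Big[1-\mathbf 1\{R(t)\cap(A\cup T)=\emptyset\}\,e^{-x(R(t))}\Big]$$

is monotone and concave. A probability vector $y$ on $V'$ represents the point $x_u=(1-2\epsilon)B'y_u/c'(u)$.

The procedure Ascend$(T)$ updates $y$ by exponential weights for $I$ steps. In each step it probes at $A$. Every sampled walk $R$ that ends without meeting $A\cup T$ adds $(\Gamma/N_0)e^{-x(R)}$ to a counter $g_u$, initially zero, for each $u\in R$. The reward of coordinate $u$ is

$$(1-2\epsilon)B'\min\{g_u,18\phi(u)\}/c'(u).$$

Ascend returns $A\cup T\cup Z(\bar x)$, where $\bar x$ is the average iterate. If $V'$ is empty it returns $A\cup T$.

### 3.4 SCT - The Main Algorithm

**Algorithm 3** Run$(U,B_0)$

1. Set $A\leftarrow\emptyset$ and $\beta\equiv1$.
2. For $j=1,\dots,p$:
   - (a) In one pass, build $Q+I+1$ independent copies of Sketch$(\beta,A)$.
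   - (b) If $j=1$, set $\tau\leftarrow U$. While $\tau>6\max\phi$, call Trim$(\tau/6)$ and halve $\tau$. Then set $\beta\equiv\tau$. For $j>1$, skip this step.
   - (c) Call Trim$(\phi+\beta/D)$.
   - (d) Probe at $A$ and set $\beta\leftarrow\hat\ell+\beta/D$.
3. For every $T$ with $|T|\le q$ and $B_0\le B-c(T)<2B_0$, emit the candidate Ascend$(T)$. All these calls share $I$ sketches from the last pass that step 2 did not use.

SCT performs $O(\epsilon^{-1}\log n)$ independent runs in parallel for each pair of guesses. Here $U$ ranges over the numbers $\Gamma/2^i\ge\Gamma/n$ with $i\ge0$, and $B_0$ over the powers of two in $[1,B]$. A run is abandoned if one of its sketches exceeds $Cnd$ blocks. Sets of at most $q$ nodes are also candidates.

To compare candidates, SCT stores in the first pass a *stack* of $d_0=\tilde O(1)$ independent picks for each node. It generates hyperedges with sources drawn from $b/\Gamma$, using a new pick at every visit, until some stack runs out. It returns the feasible candidate that covers the most completed hyperedges.

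## 4 Approximation and Complexity Analysis

Order an optimal solution $O$ greedily by marginal benefit. If $|O|\le q$, then $O$ is a candidate. Otherwise let $T^*$ be its first $q$ nodes. Call a run *correct* if $\mathsf{OPT}\le U\le2\mathsf{OPT}$ and $B_0\le B-c(T^*)<2B_0$.

### 4.1 Accuracy of a Probe

The following lemma is the core of the analysis. A sketch built from an envelope resolves loads $D$ times smaller than that envelope.

**Lemma 2.** *Fix $A^\circ\subseteq A$ and an envelope $\nu$ for $A$. Suppose that $\nu/2\le\beta\le3\nu/2$, or that $\nu$ and $\beta$ are both constant. Consider a probe at $A$ of Sketch$(\beta,A^\circ)$. Each of its walks has the same distribution as a walk in $G$ from a source drawn from $b/\Gamma$, stopped at $A$. With probability at least $1-\delta$,*

$$|\hat\ell(s)-\ell_A(s)|\le\eta\big(\ell_A(s)+\nu(s)/D\big)\quad\text{for all }s. \tag{2}$$

The proof is in Appendix A. An unused sketch is independent of the other sketches and probes of its pass. The lemma therefore applies conditionally on them, even though $A$ is chosen adaptively.

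### 4.2 Progress over the Passes

**Lemma 3.** *In a correct run, suppose that each probe of Trim$(\theta)$ satisfies $|\hat\ell-\ell_A|\le(\ell_A+\theta)/4$ with conditional probability at least $1-\delta$. Then Trim ends with $\ell_A\le3\theta$, except with probability $r\delta+n^{-2}$. In any case, each round increases $\phi(A)$ by at most $6U$ in expectation.*

Let $A_0$ and $\tau_0$ be the values of $A$ and $\tau$ after step 2(b). Let $A_j$ and $\beta_j$ be the values after iteration $j$. Define

$$\nu_0=\beta_0\equiv\tau_0,\qquad \nu_j=\ell_{A_j}+\nu_{j-1}/D.$$

**Lemma 4.** *With probability at least $0.8$, a correct run has all of the following properties.*

*(a) For each $j$, $\nu_j$ is an envelope for $A_j$, and $|\beta_j-\nu_j|\le j\eta\nu_j\le\nu_j/2$.*

*(b) Every sketch has $O(nd)$ blocks, so the run is not abandoned.*

*(c) $\nu_p\le9\phi$ and $c(A_p)\le\epsilon B_0$.*

*Proof.* Analyze the run without the rule for abandoning it. Since $\phi\ge U/n$, step 2(b) makes at most $\log_2n$ calls, and $\tau_0\ge U/n$. Hence there are at most $Q$ trimming rounds. We check that Lemmas 2 and 3 apply at each step provided that no earlier application has failed. Their failure probabilities sum to $o(1)$.

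Step 2(b) maintains $\ell_A\le\tau$. Indeed, the constant $\tau$ is then an envelope, so (2) gives the accuracy that Lemma 3 needs for $\theta=\tau/6$. The call ends with $\ell_A\le\tau/2$. This proves (a) for $j=0$.

Suppose (a) holds for $j-1$. In step 2(c) we have $\nu_{j-1}/D\le2\theta$, so (2) again gives the required accuracy. Therefore

$$\nu_j\le3\phi+3\beta_{j-1}/D+\nu_{j-1}/D\le3\phi+6\nu_{j-1}/D. \tag{3}$$

The function $\nu_j$ dominates $\ell_{A_j}$. It is a constant plus a nonnegative combination of the loads $\ell_{A_i}$ with $i\le j$. It lies between $\tau_0/D^p\ge\Gamma/n^7$ and $2U$. So it is an envelope. By (2), the probe of step 2(d) errs by at most $\eta\nu_j$. Thus

$$|\beta_j-\nu_j|\le\eta\nu_j+(j-1)\eta\nu_{j-1}/D\le j\eta\nu_j.$$

For (b), a first-pass sketch has at most $3d+1$ blocks per node. In a later pass, each node has $O(\log n)$ groups, and each group has at most one incomplete block. Let $\nu$ be the current envelope. The number of complete blocks is at most

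$$3d\Big(n+6\sum_{u,v\notin A}w(u,v)\frac{\nu(v)}{\nu(u)}\Big).$$

The constant part of $\nu(v)$ contributes at most $\sum w(u,v)\le n$ to the sum. By Lemma 1(b), the loads contribute at most $2$ for each $u$. So the sum is at most $3n$.

For (c), we have $\tau_0\le\min\{U,6\max\phi\}\le6\Delta\min\phi$. Since $6/D\le1/(2\Delta^{1/p})$, iterating (3) gives

$$\nu_p\le6\phi+\tau_0/(2\Delta)\le9\phi.$$

Finally, $\mathbb E\,\phi(A_p)\le6UQ$. By Markov's inequality, $c(A_p)\le60UQ/\Lambda=\epsilon B_0$ with probability at least $0.9$. □

### 4.3 Approximation Guarantee and Space Complexity

**Lemma 5.** *Conditioned on the properties in Lemma 4, with probability at least $\epsilon$ the candidate Ascend$(T^*)$ is feasible and has benefit at least $(1-1/e-15\epsilon)\mathsf{OPT}$.*

**Lemma 6.** *Let $\ell_A\le\tau\le\Gamma$, $0<\gamma<1$ and $\kappa,L\ge1$. Put $N^*=\lceil4\kappa L\Gamma/(\gamma^2\tau)\rceil$.*

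*(a) Stacks of height $\lceil16\kappa L/\gamma^2\rceil$ suffice for $N^*$ walks stopped at $A$, except with probability $ne^{-L}$.*

*(b) With unbounded stacks, fix $N\ge N^*$ and an event that a walk satisfies with probability $\mu/\Gamma$. Then $\Gamma$ times its frequency in the first $N$ walks is within $\gamma(\mu+\tau/\kappa)$ of $\mu$, except with probability $2e^{-L}$.*

**Theorem 1.** *Consider CTVM under the LT model with $c_{\max}\le B$. For every $p\ge1$ and $\epsilon\in(0,1)$ there is an algorithm that makes at most $p$ passes, uses $\tilde O(n\Delta^{1/p})$ space, and returns $S$ with $c(S)\le B$ such that*

$$\Pr\big[\mathbb B(S)\ge(1-1/e-\epsilon)\mathsf{OPT}\big]\ge1-1/n.$$

*Its running time is polynomial for fixed $\epsilon$.*

*Proof.* By Lemmas 4 and 5, each correct run emits a feasible candidate of benefit at least $(1-1/e-15\epsilon)\mathsf{OPT}$ with probability at least $0.8\epsilon$. The repetitions raise this probability to $1-1/(2n)$.

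There are $(n/\epsilon)^{O(q)}$ candidates, and they are independent of the stacks. Apply Lemma 6 with $A=\emptyset$, $\tau=\mathsf{OPT}$, $\kappa=1$, $\gamma=\epsilon/2$ and $L=O(q\log(n/\epsilon))$. This fixes $d_0$. By part (a), the number of completed hyperedges lies between $N^*$ and $nd_0$. Take a union bound in part (b) over these numbers and the feasible candidates. With probability at least $1-1/(2n)$, every feasible candidate is estimated within $\epsilon\mathsf{OPT}$. The output then has ratio $1-1/e-17\epsilon$. Rescale $\epsilon$.

There are $\tilde O(1)$ runs. Each holds $\tilde O(1)$ sketches of $O(nd)=\tilde O(n\Delta^{1/p})$ blocks. Candidates are generated and scored one at a time. The total time is $(n/\epsilon)^{O(q)}$. □

### 4.4 Extension to IC model

In an IC sample graph, each edge $(u,v)$ is live independently with probability $w(u,v)$. As in [2], we keep the condition $\sum_u w(u,v)\le1$.

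**Theorem 2.** *For $p=1$, Theorem 1 also holds under the IC model with incoming weights summing to at most one. In both models, the algorithm then needs no information on the edges beyond $\tilde O(\Delta)$ independent sample graphs.*

*Proof.* Under IC, order $R(t)$ by a reverse breadth-first search with fixed tie-breaking, and let $R_A(t)$ be the prefix before the first node of $A$. The proofs of Lemmas 3 and 6 use only this prefix structure and the independence of the nodes' incoming edges, so they remain valid.

For $p=1$, each probe is made when a constant bound $\ell_A\le\tau$ is known. In either model, replace its sketch by new stacks. Run $N^*$ searches as in Lemma 6, with $\kappa=D$, $\gamma=\eta$ and $L=\ln(3n/\delta)$, and return zeros if a stack runs out. Except with probability $\delta$, no stack runs out and (2) holds with $\nu\equiv\tau$.

This suffices for (3) with $j=1$, and hence for Lemma 4(c). The counters $g_u$ never exceed their unbiased versions from unbounded stacks, and equal them on the same good event. Thus Lemma 5 holds too.

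All stacks together consist of $\tilde O(\Delta)$ sample graphs, which can be drawn in one pass. Each has at most $n$ edges in expectation, and a Chernoff bound controls their total size. □

## 5 Lower Bound

**Theorem 3.** *Let $0<\alpha\le1$, $p\ge1$ and $K=\lceil108p/\alpha^2\rceil$. Suppose that $K\le\Delta\le n$ and $n\ge48p^2K/\alpha$. Consider a $p$-pass algorithm that returns an $\alpha$-approximate solution with probability at least $2/3$ on every LT instance with $n$ nodes, $c_{\max}\le B$ and $c_{\max}/c_{\min}\le\Delta$. It uses $\Omega(\alpha^5n\Delta^{1/p}/p^5)$ bits. For $p=1$ the same holds under IC with incoming weights summing to at most one.*

*Proof.* Put

$$\Delta'=\Big\lfloor\min\Big\{\Delta,\frac{\alpha n}{48p}\Big\}\Big\rfloor,\qquad a=\big\lfloor(\Delta'/K)^{1/p}\big\rfloor,\qquad N=a\Big\lceil\frac{n}{8pa}\Big\rceil.$$

Then $a\ge1$ and $a=\Omega(\alpha^3\Delta^{1/p})$. Also $n/(8p)\le N\le n/(4p)$, so $N\ge Kp$ and $\Delta'/N\le\alpha/6$.

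*The instance.* There are $K$ roots and layers $V_0,\dots,V_p$ of $N$ nodes each. The remaining nodes are isolated. Each layer is split into $a$ equal parts.

Root $i$ has one in-neighbor $f_0(i)$, uniform in $V_0$, with weight $1$. Each $v\in V_{j-1}$ has $a$ in-neighbors of weight $1/a$. The $i$-th of them, $f_j(v,i)$, is uniform in the $i$-th part of $V_j$. All these choices are independent. The stream consists of the segments $f_p,f_{p-1},\dots,f_0$, in this order.

The roots have benefit $1$ and the other nodes have benefit $0$. Nodes of $V_p$ cost $1$, all others cost $\Delta'$, and $B=\Delta'$. At most $Ka^p\le B$ nodes of $V_p$ can reach a root. Buying them gives $\mathsf{OPT}=K$.

Fix the algorithm's coins so that its expected benefit on this distribution is at least $2\alpha K/3$, counting infeasible outputs as zero. A feasible output is either one expensive node or at most $\Delta'$ nodes of $V_p$.

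*One expensive node.* Two independent walks from different roots are at the same node of $V_j$ with probability at most $(j+1)/N$. Hence, for $j<p$,

$$\mathbb E\sum_{u\in V_j}\mathbb B(\{u\})^2\le K+K^2p/N\le2K.$$

Including the roots, the best expensive node has expected benefit at most $\sqrt{3pK}\le\alpha K/6$.

*Cheap nodes.* Take independent uniform indices $i_0\in[K]$ and $i_1,\dots,i_p\in[a]$. Set $z_0=f_0(i_0)$ and $z_j=f_j(z_{j-1},i_j)$. Given the graph, a set $Y\subseteq V_p$ has benefit $K\Pr[z_p\in Y]$.

Suppose the algorithm uses $M$ bits. Record its memory after every segment. This transcript has at most $2p^2M$ bits. For $j<p$, let $\Pi_j$ be the part written before $f_j$ is read in pass $j+1$. Let $\Pi_p$ be the whole transcript. Put

$$W_j=(\Pi_j,\ i_0,\dots,i_{j-1},\ z_0,\dots,z_{j-1}).$$

Let $e_j$ be the expected total variation distance between the law of $z_j$ given $W_j$ and the uniform law on $V_j$. Then $e_0=0$.

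Fix $j\ge1$. Given $\Pi_{j-1}$, the functions $f_0,\dots,f_p$ are independent, since each recorded state constrains only one of them. The segment $f_j$ is not read between $\Pi_{j-1}$ and $\Pi_j$. So $W_j$ is determined by $\Pi_{j-1}$, the other functions, and $i_0,\dots,i_{j-1}$. It follows that $f_j$ has the same law given $W_j$ as given $\Pi_{j-1}$.

Let $\chi(v)\in[0,1]$ be the distance from uniform of $f_j(v,i_j)$ given $\Pi_{j-1}$. Then

$$e_j=\mathbb E\,\chi(z_{j-1})\le e_{j-1}+\mathbb E\,\frac1N\sum_{v\in V_{j-1}}\chi(v).$$

The $Na$ entries of $f_j$ are independent, so their mutual informations with $\Pi_{j-1}$ sum to at most $2p^2M$. By Pinsker's and Jensen's inequalities, the last term is at most $p\sqrt{M/(Na)}$. Thus $e_p\le p^2\sqrt{M/(Na)}$.

The output is determined by $\Pi_p$. Combining the two cases,

$$\frac{2\alpha K}3\le\frac{\alpha K}6+K\Big(\frac{\Delta'}N+e_p\Big).$$

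Hence $e_p\ge\alpha/3$ and $M\ge\alpha^2Na/(9p^4)$, as claimed.

Under IC with $p=1$, the optimum of this instance is at least $(1-1/e)K$. No feasible set has a larger benefit under IC than under LT, because $1-(1-1/a)^k\le k/a$. An $\alpha$-approximation under IC thus has expected LT benefit at least $\frac23(1-1/e)\alpha K>0.42\alpha K$. The same calculation gives $e_1\ge0.08\alpha$. □

**Corollary 1.** *Consider the LT model with $c_{\max}\le B$, any fixed ratio $0<\alpha<1-1/e$, and space $n\,\mathrm{polylog}\,n$. With uniform costs, one pass suffices. With general costs, $\Theta(\log n/\log\log n)$ passes are necessary and sufficient.*

*Proof.* Apply Theorem 1 with $\Delta=1$, and Theorems 1 and 3 with $\Delta=n$. □

## 6 Conclusion

Under the LT model with individually affordable nodes, the space needed for CTVM in $p$ passes is $n\Delta^{1/p}$, up to factors polynomial in $p$ and $\log n$ and in the range of Theorem 3. Unequal costs therefore make the problem provably harder than IM. The logarithmic factors in SCT are large, and we make no claim about its practical speed. For the IC model we have proved the trade-off only for one pass, and the case of several passes remains open.

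## Appendix A: A Martingale View of the Sketch

We use Freedman's inequality [25]. Suppose a martingale has increments at most $J$ in absolute value and total conditional variance at most $\sigma^2$. Then it ends at distance at least $\lambda$ from its start with probability at most $2\exp(-\lambda^2/(2\sigma^2+2J\lambda/3))$.

Fix $A$ and drop it from the notation. In any LT network, take a vector $a\ge0$ and a node $s\notin A$, and put

$$X_{a,s}=\sum_t a(t)h(t,s).$$

Let $P$ range over simple reverse paths that avoid $A\cup\{s\}$. Let $a(P)$ be the value of $a$ at the start of $P$ times the product of the weights along $P$. Let $M(P)$ be the probability that a walk which has followed $P$ goes on to reach $s$. Let $M(P,u)$ be the same probability given that its next pick is $u$. Define

$$\partial(u,v)=\sum_{P\text{ ends at }v}a(P)M(P,u),\qquad \bar\partial(v)=\sum_{P\text{ ends at }v}a(P)M(P).$$

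A walk uses the weights into $v$ at most once. So $X_{a,s}$ is an affine function of $w(\cdot,v)$, with coefficients $\partial(\cdot,v)$. Since $M(P,u)\le h(u,s)$,

$$\partial(u,v)\le X_{a,v}\,h(u,s),\qquad \bar\partial(v)\le X_{a,s}. \tag{4}$$

The next bound does not depend on the length of the walks. We read $0/0$ as $0$.

**Lemma 7.** *In every LT network,*

$$\sum_{u,v}w(u,v)\frac{(\partial(u,v)-\bar\partial(v))^2}{\partial(u,v)+\bar\partial(v)}\le2X_{a,s}\ln\frac{\|a\|_1}{X_{a,s}}.$$

*Proof.* The function $\psi(x,y)=(x-y)^2/(x+y)$ is convex and homogeneous of degree one, hence subadditive. The left side is therefore at most

$$\sum_t a(t)\,\mathbb E\sum_i\psi(M_{i+1},M_i),$$

where $M_i$ is the conditional probability that the walk from $t$ reaches $s$, given its first $i$ picks. This martingale starts at $h(t,s)$ and ends in $\{0,1\}$.

Taylor's theorem for $x\ln x$ gives $\psi(x,y)\le2(x\ln(x/y)-x+y)$. By the martingale property,

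$$\mathbb E\,\psi(M_{i+1},M_i)\le2\,\mathbb E[M_{i+1}\ln M_{i+1}-M_i\ln M_i].$$

The sum over $i$ telescopes to $2h(t,s)\ln(1/h(t,s))$. Jensen's inequality over $t$ completes the proof. □

**Proof of Lemma 2.** The probability of any outcome of a stopped walk is affine in each vector $w(\cdot,v)$. In the sketch these vectors are independent and have the correct means. This proves the first claim.

For (2), write a block $\iota$ at $v$ as a vector of shares $w_\iota(u)$ with total weight $|\iota|$. Algorithm 1 and the assumption on $\beta$ give

$$|\iota|\le\frac1d,\qquad |\iota|\le\frac{\nu(u)}{d\,\nu(v)}\quad\text{whenever }w_\iota(u)>0\text{ and }u\notin A. \tag{5}$$

Reveal the blocks' choices one at a time, in uniformly random order. An unrevealed block keeps its original shares. This gives a sequence of LT networks leading from $G$ to the sketch.

Track $X_{a,s}$ for all $s\notin A$ and for $n+1$ vectors $a$: the benefit vector $b$, and $\nu(u)\mathbf 1_u$ for each $u$. Each tracked quantity is a martingale. Because $\nu$ is an envelope, its initial value $X^0_{a,s}$ is at most $\nu(s)$. Put

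$$\gamma=\eta/3,\qquad\lambda_{a,s}=\gamma\big(X^0_{a,s}+\nu(s)/D\big).$$

Stop all the martingales as soon as one has moved by more than its $\lambda_{a,s}$. Until then, the current network satisfies $X_{a,v}\le2\nu(v)$ for all tracked pairs. In particular, it satisfies $\nu(u)h(u,s)\le2\nu(s)$ for all $u,s$.

Fix $(a,s)$ and write $\lambda=\lambda_{a,s}$. Before the stopping time, (4) and (5) give, for every $u$ with a share in a block $\iota$ at $v$,

$$|\iota|\,\partial(u,v)\le\frac{4\nu(s)}d,\qquad |\iota|\,\bar\partial(v)\le\frac{2\nu(s)}d.$$

For $u\in A$ the first bound holds because $\partial(u,v)=0$.

If $\iota$ chooses $u$, the increment is $|\iota|\partial(u,v)$ minus its mean. Its absolute value is at most $4\nu(s)/d$. Its variance is at most

$$|\iota|\sum_u w_\iota(u)\big(\partial(u,v)-\bar\partial(v)\big)^2\le\frac{6\nu(s)}d\sum_u w_\iota(u)\,\psi\big(\partial(u,v),\bar\partial(v)\big).$$

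The shares of the unrevealed blocks are part of the current weights. By Lemma 7, applied to the current network, their variances sum to at most

$$\frac{12\nu(s)}d\,X_{a,s}\ln\frac{\|a\|_1}{X_{a,s}}.$$

We have $\nu(s)\le D\lambda/\gamma$ and $X_{a,s}\le2\lambda/\gamma$. The range of an envelope gives $\|a\|_1\le n^{O(1)}\lambda/\gamma$. So this sum is $O(D\lambda^2\ln n/(\gamma^2d))$.

When $k$ blocks remain, the conditional variance of the next step is $1/k$ times the sum. There are at most $dn^{O(1)}$ blocks, again by the range of $\nu$. The total conditional variance is therefore $O(D\lambda^2\ln n\ln(dn)/(\gamma^2d))$. By Freedman's inequality, this stopped martingale moves by more than $\lambda$ with probability at most

$$2\exp\Big(-\Omega\Big(\frac{\gamma^2d}{D\ln n\,\ln(dn)}\Big)\Big)\le\frac{\delta}{2n(n+1)}.$$

Thus, with probability at least $1-\delta/2$, the process never stops. The loads $\tilde\ell$ of the sketch then satisfy $|\tilde\ell-\ell|\le\gamma(\ell+\nu/D)$.

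Given the sketch, the $N_0$ walks are independent. As $\nu/D\ge\Gamma/n^{O(1)}$, Bernstein's inequality gives $|\hat\ell-\tilde\ell|\le\gamma(\tilde\ell+\nu/D)$ at all nodes with probability at least $1-\delta/2$. The two bounds imply (2). □

## Appendix B: Proofs of Lemmas

### B.1 Proof of Lemma 1

(a) The claim is trivial if $t$, $u$ or $s$ lies in $A$. Otherwise treat a pick in $A$ as no pick, and take two independent sample graphs $g,g'$. Follow the walk from $u$ in $g$ until it ends or reaches $s$. Let $Y$ be the set of nodes whose picks were read.

Let $g''$ agree with $g$ on $Y$ and with $g'$ elsewhere. Since $Y$ was found by reading only its own picks, $g''$ is distributed as a sample graph.

Suppose that $u$ reaches $s$ in $g$ and $t$ reaches $u$ in $g'$. This has probability $h_A(t,u)h_A(u,s)$. Then the walk from $t$ in $g''$ follows $g'$ until it enters $Y\cup\{s\}$, and from there it follows $g$ to $s$.

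(b) The left side is the expected number of times that a stopped walk picks $u$, summed over sources with weights $b$. A walk picks $u$ at most twice, and only if it contains $u$. □

### B.2 Proof of Lemma 3

The last claim holds because $\rho\,\phi(H)\le6U$.

Under an accurate probe, a node removed in step 2 has $\ell_A(u)\le3\theta(u)$, and this remains true as $A$ grows. A retained node has $\ell_A(u)>\theta(u)\ge\phi(u)$. Let $H_i$ be the set retained in round $i$, declared empty if some probe has been inaccurate. Then $\phi(H_1)\le nU$.

Let $Z$ be the set moved to $A$ in round $i$. If $\rho=1$, then $H_{i+1}=\emptyset$. Otherwise, consider a walk stopped at the old set $A$ that contains $k$ nodes of $H_i$. The expected number of them that precede its first node in $Z$ is

$$\sum_{j=1}^k(1-\rho)^j\le\frac{1-(1-\rho)^k}{\rho}.$$

The numerator is the probability that $Z$ meets the walk. Also $\mathbb E\,c(Z)\le6U/\Lambda\le B$, so (1) gives $\mathbb E\,\mathbb B(Z)\le3U$. Conditionally on the past,

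$$\mathbb E\,\phi(H_{i+1})\le\mathbb E\sum_{u\in H_i}\ell_{A\cup Z}(u)\le\frac{3U}\rho=\frac{\phi(H_i)}2.$$

Since $\phi\ge U/n$, Markov's inequality gives $\Pr[H_r\ne\emptyset]\le n^22^{-(r-1)}\le n^{-2}$. □

### B.3 Proof of Lemma 5

*A good fractional point.* Each node of $O\setminus T^*$ has marginal benefit at most $\mathsf{OPT}/q$ over $T^*$. At most $\epsilon^{-3}$ of these nodes lie outside $V'$. So $O'=(O\setminus T^*)\cap V'$ satisfies $\mathbb B(T^*\cup O')\ge(1-\epsilon)\mathsf{OPT}$. This settles the case $V'=\emptyset$.

We have $c'(O')\le(1+\epsilon)B'$. Hence some probability vector represents a point $x^*\ge(1-3\epsilon)\mathbf 1_{O'}$, and

$$F(x^*)\ge\big(1-e^{-(1-3\epsilon)}\big)\mathbb B(T^*\cup O')\ge(1-1/e-4\epsilon)\mathsf{OPT}.$$

*The ascent.* The event in Lemma 4 does not depend on the random choices in the $I$ unused sketches. By Lemma 2, each $g_u$ is thus an unbiased estimate of $\partial F/\partial x_u$ at the current point.

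By (2) and Lemma 4(c), with probability at least $1-\delta$ we have $g_u\le\hat\ell(u)\le2\nu_p(u)\le18\phi(u)$. Since $g_u\le\Gamma$ always, truncation lowers each expected reward by at most $B'\delta\Gamma/c'(u)\le\epsilon U$.

The rewards lie in $[0,W]$, where $W=36\Lambda B_0=2160QU/\epsilon$. On at most $n$ coordinates, exponential weights has regret at most $W\sqrt{I\ln n/2}$ [26, Theorem 2.2]. This is below $0.8\epsilon UI$. The slack up to $\epsilon UI$ covers rounding the exponentials to $O(\log(n/\epsilon))$ bits. By concavity,

$$\mathbb E\,F(\bar x)\ge F(x^*)-2\epsilon U\ge(1-1/e-8\epsilon)\mathsf{OPT}.$$

*Rounding.* Given $\bar x$, the cost of $Z=Z(\bar x)$ has mean at most $(1-2\epsilon)B'$ and variance at most $\epsilon^3B'^2$. Let $\mathcal E$ be the event $c(Z)>(1-\epsilon)B'$. Outside $\mathcal E$ the candidate is feasible, because $c(A)\le\epsilon B'$.

The variance bound gives $\Pr[\mathcal E]\le\epsilon$ and $\mathbb E[c(Z)\mathbf 1_{\mathcal E}]\le2\epsilon B'$. By (1), the candidate's benefit is at most $(2+2c(Z)/B)\mathsf{OPT}$. So $\mathcal E$ contributes at most $6\epsilon\mathsf{OPT}$ to its expectation.

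Count the benefit as zero on $\mathcal E$. The resulting variable lies in $[0,\mathsf{OPT}]$ and has mean at least $(1-1/e-14\epsilon)\mathsf{OPT}$. It is therefore at least $(1-1/e-15\epsilon)\mathsf{OPT}$ with probability at least $\epsilon$. □

### B.4 Proof of Lemma 6

With unbounded stacks the walks are independent. The number of the first $N^*$ walks that use a given node is binomial, with mean at most $N^*\tau/\Gamma\le5\kappa L/\gamma^2$. A Chernoff bound and a union bound give (a).

For (b), Bernstein's inequality bounds the failure probability by

$$2\exp\Big(-\frac{3\gamma^2N\tau}{8\kappa\Gamma}\Big)\le2e^{-L}.\qquad\square$$
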